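\documentclass{llncs}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\bb}{\mathbb}
\newcommand{\wh}{\widehat}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Dall}{\mc D_{\mathrm{all}}}
\newcommand{\Dmar}{\mc D_{\mathrm{Mar}}}
\newcommand{\Dadd}{\mc D_{\mathrm{add}}}

\title{Outrunning a Drifting Concept: Minimax Rates for Multiclass Classification Under Markov Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a classifier can learn the limit of a drifting concept faster than the concept itself converges. Suppose that the label distribution at time $t$ is within $O(t^{-\gamma})$ of a smooth limit with margin exponent $\alpha$, and that the drift is slow enough to dominate the estimation error. For an arbitrary drift, the optimal excess risk is of order $n^{-\gamma(1+\alpha)}$. We prove that if the label of each input follows an unknown Markov chain on the $m$ classes, the optimal order is exactly $(n(\log n)^{2/m})^{-\gamma(1+\alpha)}$. It is attained by a one-vs-all plug-in classifier with signed weights in time. If the input enters the transition probabilities additively, the gain is a power of $n$, which we also determine. In both models the number of classes enters the learning rate, which it does not do for iid data or for an arbitrary drift.
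\end{abstract}

\section{Introduction}

Plug-in classifiers learn quickly when the labels have low noise. Audibert and Tsybakov \cite{AT} proved that their excess risk is $O(n^{-\beta(1+\alpha)/(2\beta+d)})$ for $\beta$-smooth class probabilities on $\bb R^d$ under the margin assumption \cite{Tsy} with exponent $\alpha$. They also proved that this rate is optimal when $\alpha\beta\le d$. Dinh et al.\ \cite{Dinh} extended the upper bound to one-vs-all classifiers with $m$ classes, trained on a \emph{converging drifting concept}. In their model the $t$-th label is drawn from a distribution $\eta^t(X_t)$, and $\eta^t$ tends uniformly to the test concept $\eta$ at a rate $t^{-\gamma}$. They obtained the iid rate for $\gamma=(\beta+d)/(2\beta+d)$ and observed that it does not involve $m$.

In that regime, the drift has essentially ended by the time the sample is collected. We consider slow drifts, for which even the last training concept $\eta^n$ is far from $\eta$, and ask whether the learner can reach the limit before the data do. This is impossible for an arbitrary drift, which may stand still until time $n$ and move only afterwards. However, convergence often comes from the repeated action of a fixed mechanism. For a distribution on $m$ labels, the simplest such mechanism is a Markov chain: $\eta^{t+1}(x)=\eta^t(x)Q(x)$, with unknown stochastic matrices $Q(x)$. We call the drift \emph{additive} if each transition probability $Q_{jl}(x)$ is the sum of a term depending on $(j,l)$ and a term depending on $(x,l)$.

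We determine how much this structure helps. For $\alpha\beta\le d$ and $\gamma<\beta/(2\beta+d)$, the minimax excess risk is of order $\delta_n^{1+\alpha}$, where
\[
\delta_n=
\begin{cases}
n^{-\gamma} & \text{for arbitrary drifts},\\[1mm]
\big(n(\log n)^{2/m}\big)^{-\gamma} & \text{for Markov drifts},\\[1mm]
n^{-\frac{3}{2+d/\beta+2/\gamma}}+n^{-\frac{2m+1}{2+\alpha+2m/\gamma}} & \text{for additive Markov drifts}.
\end{cases}
\]
The upper and lower bounds match up to constants, except that our upper bound for the first term of the last line has an extra logarithmic factor. For $\gamma\ge\beta/(2\beta+d)$, all three models have the iid rate. The last two lines are our main results. We know of no earlier minimax rates for learning the limit of a Markov drift.

The number of classes enters the two results for different reasons. A chain with more states can circulate for longer before it relaxes, and this makes mixtures of chains harder to extrapolate. The exponent $2/m$ comes from the angle of the sector that contains the spectra of all $m\times m$ stochastic matrices. In the additive model there is only one unknown dynamics, but two trajectories with different limits can agree until order $m$ in time.

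Learning bounds for drifting distributions were developed in \cite{Bar,BL,MM}, and more recently for unknown drift in \cite{MU} and with fast rates in \cite{BN1,BN2}. They contain a term that measures the mismatch between the weighted past and the target. For windows and other nonnegative weights, the worst-case bias in our setting is of order $n^{-\gamma}$. Signed weights are allowed in \cite{KM}, and our first theorem finds the best that they, or any other method, can achieve for Markov drifts. The first line of the display is essentially known from transfer learning \cite{RCS}, and we include it as a baseline. Estimating a fixed chain from aggregate frequencies is a classical problem \cite{LJZ}. Here the chains may vary with the input and relax over times much longer than $n$.

Our proofs borrow several ideas. Extrapolating a linear iteration by a polynomial with controlled coefficients is the principle of regularized acceleration \cite{SAB}. The effect of a corner on the resolution of polynomials goes back to Szeg\H{o} \cite{Sze}. For $m=2$, the horizon $n\log n$ parallels the prediction of unseen species \cite{OSW}, and related uses of complex analysis in lower bounds appear in \cite{PW}. For additive drifts we combine lagged instruments \cite{AH} with barycentric spanners \cite{AK}.

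\section{Preliminaries}

\subsection{Settings}
\label{sec:settings}

Fix $m\ge2$. The training examples $(X_t,Y_t)\in\bb R^d\times\{1,\ldots,m\}$, $1\le t\le n$, are independent. Each $X_t$ has law $\mb P_X$, and $\mb P(Y_t=j\mid X_t=x)=\eta^t_j(x)$. A test example has input $X\sim\mb P_X$ and label distribution $\eta(X)$. The excess risk of a trained classifier $\wh f_n$ is (see Proposition 1 of \cite{Dinh})
\[
\mc E(\wh f_n)=\mb E\big[\max_j\eta_j(X)-\eta_{\wh f_n(X)}(X)\big].
\]
We treat $\eta^t(x)$ and $\eta(x)$ as row vectors. We write $e_j$ for the unit row vectors, $\mb u$ for the uniform probability vector, and $\mb 1$ for the column of ones. For vectors in $\bb C^m$, $\|\cdot\|$ is the $\ell_1$ norm. Thus $\|vM\|\le\|v\|$ for every stochastic matrix $M$.

The test distribution satisfies the three assumptions of \cite{Dinh}.
\begin{itemize}
\item \emph{H\"older assumption.} Each $\eta_j$ is $\lfloor\beta\rfloor$ times continuously differentiable, and its value at $x'$ is within $L|x-x'|^\beta$ of its Taylor polynomial of degree $\lfloor\beta\rfloor$ at $x$. As in \cite{AT}, $\lfloor\beta\rfloor$ is the largest integer strictly below $\beta$.
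\item \emph{Strong density assumption.} The support $A$ of $\mb P_X$ lies in a fixed compact set $\mc C$, and $\mb P_X$ has a density between $\mu_{\min}>0$ and $\mu_{\max}$ on $A$. The set $A$ fills at least a fraction $c_0$ of every ball with center in $A$ and radius at most $r_0$.
\item \emph{Margin assumption.} The gap $\Delta(x)$ between the two largest entries of $\eta(x)$ satisfies $\mb P_X(\Delta\le u)\le C_0u^\alpha$ for all $u>0$.
\end{itemize}
We assume $0\le\alpha\le d/\beta$ throughout.

\subsection{Three Classes of Converging Drifts}

Fix $D,\gamma>0$. Let $\Dall$ be the class of all $(\mb P_X,\eta,(\eta^t)_{t\ge1})$ that satisfy the assumptions above and
\begin{equation}
\label{eq:env}
\|\eta^t(x)-\eta(x)\|\le Dt^{-\gamma}\qquad\text{for all $x$ and all $t\ge1$}.
\end{equation}
As in \cite{Dinh}, the training concepts $\eta^t$ need only be measurable.

The class $\Dmar\subset\Dall$ of \emph{Markov drifts} is defined by requiring stochastic matrices $Q(x)$ such that
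\[
\eta^{t+1}(x)=\eta^t(x)Q(x)\qquad\text{for all $x$ and $t$}.
\]
Letting $t\to\infty$ gives $\eta(x)Q(x)=\eta(x)$. No spectral gap is assumed. Condition \eqref{eq:env} permits an arbitrarily long relaxation time $T$, with an amplitude of order $T^{-\gamma}$.

The class $\Dadd\subset\Dmar$ of \emph{additive drifts} is defined by $Q(x)=Q_0+\mb 1\,w(x)$, for some matrix $Q_0$ and row vectors $w(x)$. For example, at each step a label may be redrawn, with a fixed probability, from a distribution that depends on the input, and otherwise pass through a fixed confusion matrix. In this class, $vQ(x)$ does not depend on $x$ when the entries of $v$ sum to zero.

The minimax risk of a class $\mc D$ is $\mc R_n(\mc D)\triangleq\inf_{\wh f_n}\sup_{\mc D}\mc E(\wh f_n)$. We use the exponents
\[
\rho_0\triangleq\frac1{2+d/\beta},\qquad
\rho_1\triangleq\frac3{2+d/\beta+2/\gamma},\qquad
\rho_m\triangleq\frac{2m+1}{2+\alpha+2m/\gamma}.
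\]
The letters $C,c$ denote positive constants that depend only on the parameters of the class, including $m$. All statements are for sufficiently large $n$. The lower bounds require a nondegenerate class. For them we assume that $\mc C\supseteq[0,1]^d$, that $C_0,\mu_{\max}$ are large enough, and that $c_0,r_0,\mu_{\min}$ are small enough, in terms of $d,m,\alpha,\beta,\gamma,L,D$.

\section{Plug-in Classifiers From Local Moments}
\label{sec:plugin}

Our classifiers estimate local moments of $\eta$ and then fit a local polynomial. Partition $\bb R^d$ into cubes of side $h$, and keep those that meet $\mc C$. For such a cube $U$ with center $x_U$, let $U^*$ be the concentric cube of side $3h$. For each index $k=(U,s)$, where $s$ is a multi-index with $|s|\le\lfloor\beta\rfloor$, define
\[
\phi_k(x)\triangleq\Big(\frac{x-x_U}h\Big)^s\,\bb I\{x\in U^*\},\qquad
Z_k\triangleq h^{-d}\,\mb E[\phi_k(X)\eta(X)].
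\]
Suppose that we have estimates $\wh Z_k$ of the $Z_k$. Let $\phi_U$ be the column with entries $\phi_{(U,s)}$, let $\wh Z_U$ be the matrix with rows $\wh Z_{(U,s)}$, and let $\wh{\mb B}_U\triangleq(nh^d)^{-1}\sum_{t\le n}\phi_U(X_t)\phi_U(X_t)^\top$. For $x\in U$, put
\[
\wh\eta(x)\triangleq\phi_U(x)^\top\wh{\mb B}_U^{-1}\wh Z_U,\qquad
\wh f_n(x)\triangleq\arg\max_j\wh\eta_j(x).
\]
The prediction is arbitrary if $\wh{\mb B}_U$ is singular.

The estimates $\wh Z_k$ will be built from blocks of time. Given an integer $K\ge0$, let $b=\lfloor n/(K+2)\rfloor$ and $J_r=\{(r+1)b+1,\ldots,(r+2)b\}$. Define
\[
Z_{k,r}\triangleq\frac1{bh^d}\sum_{t\in J_r}\mb E[\phi_k(X)\eta^t(X)],\qquad
\wh Z_{k,r}\triangleq\frac1{bh^d}\sum_{t\in J_r}\phi_k(X_t)e_{Y_t}.
\]
The first quantity is defined for all $r\ge0$, and the second for $0\le r\le K$. Write $\varepsilon_{k,r}=\wh Z_{k,r}-Z_{k,r}$, and fix $p=\alpha+4$. The next two lemmas bound the noise and convert errors in the moments into excess risk. They are proved in Section \ref{sec:pf-basic}.

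\begin{lemma}
\label{lem:noise}
Let $bh^d\ge\log n$, $\ell\ge1$ and $r\le K$. Let $w_k\in[-1/\ell,1/\ell]$ be fixed weights, of which at most $m\ell$ are nonzero. Then
\[
\mb E\Big\|\sum_kw_k\varepsilon_{k,r}\Big\|^p\le C(\ell bh^d)^{-p/2},\qquad
\mb E\max_k\|\varepsilon_{k,r}\|^p\le C\Big(\frac{\log n}{bh^d}\Big)^{p/2}.
\]
\end{lemma}

\begin{lemma}
\label{lem:risk}
Let $\delta\le1$, $h=\delta^{1/\beta}\le r_0$ and $nh^d\delta^2\ge1$. Suppose that $\|\wh Z_k-Z_k\|\le\xi_k+\xi'_k$ for every $k$, where $\xi_k,\xi'_k\ge0$ and $\mb E\xi_k^p\le C\delta^p$. Then
\[
\mc E(\wh f_n)\le C\delta^{1+\alpha}+Ch^d\sum_k\mb E\big[\xi'_k\,\bb I\{\xi'_k>\delta\}\big].
\]
\end{lemma}

All our lower bounds use one family of test distributions, adapted from the hypercube of \cite{AT}. It is constructed in Section \ref{sec:pf-family}. The number $\kappa>0$ below is a small constant. Wherever $C\kappa$ or $C\kappa^2$ appears, $C$ depends only on $d,m,\alpha,\beta,\gamma$.

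\begin{lemma}
\label{lem:family}
For small $\kappa$ and all $\delta\in(0,1)$, there are a marginal $\mb P_X$, a concept $\bar\eta$, and finitely many functions $\sigma_i:\bb R^d\to[0,\kappa\delta]$ with disjoint supports, with the following properties. Put $\sigma=\sum_i\sigma_i$ and, for each sign vector $\omega$,
\[
\eta_\omega=\bar\eta+\sum_i\omega_i\sigma_i\,(e_1-e_2).
\]
\begin{enumerate}
\item[(a)] Each $(\mb P_X,\eta_\omega)$ satisfies the assumptions of Section \ref{sec:settings}, and the entries of $\eta_\omega$ are within $1/(5m)$ of $1/m$. Moreover, $\bar\eta=\mb u$ on $\{\sigma>0\}$, $\mb P_X(\sigma_i>0)\le2\delta^{d/\beta}$, and $\mb P_X(\sigma>0)\le2\delta^\alpha$.
\item[(b)] Let $\bb P_\omega$ denote the law of the sample under some drift in $\mc D$, possibly chosen at random, with limit $\eta_\omega$. Suppose that $\mathrm{TV}(\bb P_\omega,\bb P_{\omega'})\le1/2$, either for the two constant sign vectors or for all pairs that differ in one sign. Then $\mc R_n(\mc D)\ge c\delta^{1+\alpha}$.
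\end{enumerate}
\end{lemma}

We write $\eta_\pm=\bar\eta\pm\sigma(e_1-e_2)$ for the concepts with constant signs. If two drifts $\eta^t,\tilde\eta^t$ have all entries at least $1/(2m)$, then bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives, for the laws of the samples,
\begin{equation}
\label{eq:kl}
2\,\mathrm{TV}^2\le\mathrm{KL}\le2m\sum_{t\le n}\mb E\|\eta^t(X)-\tilde\eta^t(X)\|^2.
\end{equation}
These lemmas give the baseline for our results.

\begin{proposition}
\label{prop:base}
We have $\mc R_n(\Dall)\asymp n^{-(1+\alpha)\min(\gamma,\rho_0)}$. If $\gamma\ge\rho_0$, the same holds for $\Dmar$ and $\Dadd$.
\end{proposition}

\begin{proof}
Take $K=0$, $\wh Z_k=\wh Z_{k,0}$, $\delta=n^{-\min(\gamma,\rho_0)}$ and $h=\delta^{1/\beta}$. By \eqref{eq:env}, $\|Z_{k,0}-Z_k\|\le C\delta$. Lemmas \ref{lem:noise} and \ref{lem:risk}, with $\xi'_k=0$, give the upper bound.

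For the lower bounds we use Lemma \ref{lem:family}. With $\delta=n^{-\rho_0}$, the constant drifts $\eta^t=\eta_\omega$ belong to $\Dadd$, and neighboring sign vectors have $\mathrm{KL}\le C\kappa^2$. With $\delta=n^{-\gamma}$, take $\eta^t=\bar\eta$ for $t\le n$ and $\eta^t=\eta_\omega$ for $t>n$. These drifts belong to $\Dall$ and all give the same law of the sample. \qed
\end{proof}

\section{Learning From a Markov Drift}
\label{sec:markov}

Since $Q(x)$ may vary within a cube, each local moment follows a mixture of many chains. We therefore look for weights on the blocks that accelerate all $m$-state chains at once. The following lemma provides them. Its proof is in Section \ref{sec:pf-poly}.

\begin{lemma}
\label{lem:poly}
Let $0<\gamma<1$. For every large integer $K$, there is a real polynomial $q(z)=\sum_{r=0}^Kq_rz^r$ with $q(1)=1$ and $\sum_r|q_r|\le Ce^{K/4}$ that has the following property. If $M$ is an $m\times m$ stochastic matrix and the row vector $g$ satisfies $\|gM^r\|\le(r+1)^{-\gamma}$ for all $r\ge0$, then
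\[
\|g\,q(M)\|\le CK^{-\gamma(1+2/m)}.
\]
\end{lemma}

Our classifier uses
\begin{equation}
\label{eq:est1}
\wh Z_k=\sum_{r=0}^Kq_r\wh Z_{k,r},\qquad K=\lfloor(1-\gamma/\rho_0)\log n\rfloor.
\end{equation}
This is a one-vs-all classifier, because $\wh\eta_j$ depends on the labels only through the indicators $\bb I\{Y_t=j\}$. It does not estimate any transition matrix.

The next lemma is a converse to Lemma \ref{lem:poly}. It shows that a mixture of chains can appear to stand still until time $n$, although every chain in it relaxes within a time of order $n(\log n)^{2/m}$. Its proof is in Section \ref{sec:pf-hide}.

\begin{lemma}
\label{lem:hide}
Let $T=4n(2\log n)^{2/m}$, let $|s|\le T^{-\gamma}$, and let $\mu=\mb u+s(e_1-e_2)$. There are a random stochastic matrix $Q$ and random probability vectors $\mu^t$ with $\mu^{t+1}=\mu^tQ$ such that
\begin{align*}
\|\mu^t-\mu\|&\le C|s|(T/t)^\gamma&&\text{for all $t\ge1$ and all realizations},\\
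\|\mb E\mu^t-\mb u\|&\le C|s|/n&&\text{for }1\le t\le n.
\end{align*}
They are measurable functions of $s$ and of a random seed whose law does not depend on $s$.
\end{lemma}

Combining these two lemmas with those of Section \ref{sec:plugin} gives our first theorem. The details are in Section \ref{sec:pf-thm1}.

\begin{theorem}
\label{thm:markov}
Let $m\ge2$, $\alpha\beta\le d$ and $0<\gamma<\beta/(2\beta+d)$. Then
\[
\mc R_n(\Dmar)\asymp\big(n(\log n)^{2/m}\big)^{-\gamma(1+\alpha)}.
\]
This rate is attained by the one-vs-all plug-in classifier \eqref{eq:est1} with bandwidth $h=(n(\log n)^{2/m})^{-\gamma/\beta}$.
\end{theorem}

Thus $n$ examples from a Markov drift are worth as much as order $n(\log n)^{2/m}$ examples from an arbitrary drift.

\section{Learning From an Additive Drift}
\label{sec:add}

For an additive drift, all local moments obey one recursion. Let $M=Q(x_0)^b$ for any $x_0$, and let $V_{k,r}=Z_{k,r+1}-Z_{k,r}$. Since the entries of $\eta^t(x)-\eta(x)$ sum to zero,
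\begin{equation}
\label{eq:rec}
V_{k,r+1}=V_{k,r}M\qquad\text{for all $k$ and $r$}.
\end{equation}
We will fit a matrix to this recursion and run it forward. The matrix $M$ need not be identifiable, but the next lemma shows that a good fit on a short stretch of a trajectory is enough.

\begin{lemma}
\label{lem:rigid}
Let $M,N$ be $m\times m$ stochastic matrices, and let the entries of $v$ sum to zero. If $\|vM^r(N-M)\|\le\epsilon$ for $0\le r\le m-2$, then for every integer $S\ge1$,
\[
\Big\|v\sum_{r<S}(N^r-M^r)\Big\|\le CS^m\epsilon.
\]
\end{lemma}

The factor $S^m$ is too large to apply to the noise of a single cube. We first reduce the noise by writing each increment as a combination of many increments with small weights.

\begin{lemma}
\label{lem:peel}
For every finite family $(v_k)$ in $\bb R^m$, there are positive integers $\ell_k$, with each value taken at most $m$ times, and representations $v_k=\sum_{k'}w_{kk'}v_{k'}$. The $k$-th representation has at most $m\ell_k$ nonzero weights, all in $[-1/\ell_k,1/\ell_k]$.
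\end{lemma}

Both lemmas are proved in Section \ref{sec:pf-lin}. To define the classifier, take $K=m+2$ and
\[
\delta=\max\{n^{-\rho_1}(\log n)^{\rho_1/3},\,n^{-\rho_m}\},\qquad h=\delta^{1/\beta},\qquad S=\lceil\delta^{-1/\gamma}/n\rceil.
\]
Let $\wh V_{k,r}=\wh Z_{k,r+1}-\wh Z_{k,r}$. Apply Lemma \ref{lem:peel} to the family $(\wh V_{k,0})$, which uses only the blocks $J_0$ and $J_1$. Then do the following for each $k$.
\begin{enumerate}
\item Form $\wh v_r=\sum_{k'}w_{kk'}\wh V_{k',r+2}$ for $0\le r\le m-1$.
\item Find a stochastic matrix $N$ that minimizes $\max_{0\le r\le m-2}\|\wh v_{r+1}-\wh v_rN\|$. This is a linear program.
\item Set $\wh Z_k=\wh Z_{k,2}+\wh v_0\sum_{r<S}N^r$.
\end{enumerate}

The resulting plug-in classifier attains the upper bound in the following theorem, which is proved in Section \ref{sec:pf-thm2}.

\begin{theorem}
\label{thm:add}
Let $m\ge2$, $\alpha\beta\le d$ and $0<\gamma<\beta/(2\beta+d)$. Then
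\[
c\big(n^{-\rho_1}+n^{-\rho_m}\big)^{1+\alpha}\le\mc R_n(\Dadd)\le C\big(n^{-\rho_1}(\log n)^{\rho_1/3}+n^{-\rho_m}\big)^{1+\alpha}.
\]
In particular, $\mc R_n(\Dadd)\asymp n^{-(1+\alpha)\rho_m}$ whenever $\rho_m<\rho_1$.
\end{theorem}

Under these conditions, $\rho_1$ and $\rho_m$ both exceed $\gamma$, so the learner is ahead of the drift by a power of $n$. The exponent $\rho_m$ decreases strictly to $\gamma$ as $m$ grows. The case $\rho_m<\rho_1$ therefore covers all large $m$. When $\alpha\beta=d$, it covers every $m\ge2$.

\section{Remarks}

For an example, take $d=\alpha=\beta=1$ and $\gamma=1/4$. The minimax risks for arbitrary, Markov and additive drifts have the exact orders
\[
n^{-1/2},\qquad n^{-1/2}(\log n)^{-1/m},\qquad n^{-(4m+2)/(8m+3)}.
\]
Here the law of motion is what makes a rate faster than $n^{-1/2}$ possible, and every additional class slows that rate down. On the other hand, the structure does not change the threshold for the iid rate. In all three models that rate is attainable if and only if $\gamma\ge\beta/(2\beta+d)$, which is weaker than the condition in \cite{Dinh}.

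The dependence on $m$ in Theorem \ref{thm:markov} is caused by irreversibility. If all $Q(x)$ have real spectrum, as reversible chains do, the rate is $(n\log n)^{-\gamma(1+\alpha)}$ for every $m$. To see this, use $a=2$ in Sections \ref{sec:pf-poly} and \ref{sec:pf-hide}. In the latter, take $v=e_1-e_2$ and $Q=zI+(1-z)\mb 1\mu$ with $z=z(\ii y)$.

Some questions remain open. We do not know whether the logarithm in Theorem \ref{thm:add} is needed when $\rho_1\le\rho_m$. Our classifiers are tuned using the exponents of the class, and our constants depend on $m$. Finally, the lower bound in Theorem \ref{thm:markov} uses chains that vary rapidly with $x$, while those in Theorem \ref{thm:add} use smooth training concepts. For Markov drifts in which every $\eta^t$ satisfies the H\"older assumption, the rate lies between the two, and we have not determined it.

\section{Technical Proofs}

\subsection{Proofs of Lemmas \ref{lem:noise} and \ref{lem:risk}}
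\label{sec:pf-basic}

For Lemma \ref{lem:noise}, note that each point lies in a bounded number of the cubes $U^*$. Hence $\sum_kw_k\phi_k$ is bounded by $C/\ell$, and its support has $\mb P_X$-measure at most $C\ell h^d$. Put $n'=\ell bh^d\ge1$. Each coordinate of $\sum_kw_k\varepsilon_{k,r}$ is a sum of independent centered variables that are bounded by $C/n'$ and have total variance at most $C/n'$. Bernstein's inequality gives
\[
\mb P\Big(\Big\|\sum_kw_k\varepsilon_{k,r}\Big\|>u\Big)\le2m\exp\big(-cn'\min(u,u^2)\big).
\]
The first claim follows by integration. For the second, apply this bound to each of the at most $Ch^{-d}\le Cn$ indices, take a union bound, and integrate using $bh^d\ge\log n$.

For Lemma \ref{lem:risk}, let $x\in U\cap A$ and $\mb B_U=\mb E\wh{\mb B}_U$. The cube $U^*$ contains the ball of radius $h$ about $x$, so $A$ fills a fixed fraction of $U^*$. By the compactness argument for Eq.\ (6.2) of \cite{AT}, the smallest eigenvalue of $\mb B_U$ is at least a constant $c_1>0$.

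Let $Z_U$ be the matrix with rows $Z_{(U,s)}$. The linear map that sends $\eta$ to $\phi_U(x)^\top\mb B_U^{-1}Z_U$ is bounded in the supremum norm on $U^*$ and reproduces polynomials of degree $\lfloor\beta\rfloor$. Its value is therefore within $Ch^\beta=C\delta$ of $\eta(x)$. When $\|\wh{\mb B}_U-\mb B_U\|_{\mathrm{op}}\le c_1/2$, we also have
\[
\wh{\mb B}_U^{-1}\wh Z_U-\mb B_U^{-1}Z_U=\wh{\mb B}_U^{-1}\big[(\wh Z_U-Z_U)+(\mb B_U-\wh{\mb B}_U)\mb B_U^{-1}Z_U\big].
\]
The loss $\Lambda(x)=\max_j\eta_j(x)-\eta_{\wh f_n(x)}(x)$ is at most $2\|\wh\eta(x)-\eta(x)\|$ in this case, and at most $1$ otherwise. In both cases $\Lambda(x)\le\Xi+\Xi'$, where
\[
\Xi=C\Big(\delta+\|\wh{\mb B}_U-\mb B_U\|_{\mathrm{op}}+\sum_k\xi_k\Big),\qquad
\Xi'=C\sum_k\xi'_k\,\bb I\{\xi'_k>\delta\},
\]
and the sums run over the indices of $U$. Bernstein's inequality for the entries of $\wh{\mb B}_U$, together with $nh^d\delta^2\ge1$, gives $\mb E\,\Xi^p\le C\delta^p$.

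The loss is either zero or at least $\Delta(x)$. Hence $\Lambda(x)\le2\Xi'+2\Xi\,\bb I\{2\Xi\ge\Delta(x)\}$. The last term has expectation at most $C\delta\min\{1,(\delta/\Delta(x))^{p-1}\}$. By the margin assumption, the $\mb P_X$-integral of this bound is at most
\[
C\delta\sum_{j\ge0}2^{-j(p-1)}(2^{j+1}\delta)^\alpha\le C\delta^{1+\alpha}.
\]
Since $\mb P_X(U)\le Ch^d$, the terms $\Xi'$ give the other part of the claim. \qed

\subsection{Proof of Lemma \ref{lem:family}}
\label{sec:pf-family}

Let $R=\delta^{\alpha/d}/4$, and let $n_0$ be the integer part of $\delta^{\alpha/d-1/\beta}\ge1$. Divide the corner $[0,R]^d$ into $n_0^d$ cubes. Their side $h_0$ lies between $\delta^{1/\beta}/4$ and $\delta^{1/\beta}/2$. The \emph{core} of such a cube is the closed concentric cube of side $h_0/2$. The \emph{bulk} is $[0,1]^d\setminus[0,2R)^d$. Let $\mb P_X$ be uniform on the union $A$ of the bulk and the cores. Its density lies in $[1,2]$.

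The set $A$ is regular, with constants that depend only on $d$. Indeed, the bulk is a union of cubes of side $1/2$. For a ball of radius $r\le1$ centered in a core, a fixed fraction is filled by that core if $r\le Ch_0$, by the union of the cores if $Ch_0\le r\le CR$, and by the bulk if $r\ge CR$.

Let $\sigma_i$ be $\kappa\delta$ times a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported inside the $i$-th cube and equal to $1$ on its core. Let $\bar\eta=\mb u+\kappa\psi\,(e_1-e_2)$, where $\psi=0$ if $\alpha=0$, and otherwise
\[
\psi(x)=\psi_0(x)\sum_{l=1}^d(x_l-R)_+^{d/\alpha}.
\]
Here $\psi_0$ is a fixed smooth function with compact support that equals $1$ on $[0,1]^d$. Since $d/\alpha\ge\beta$ and $\delta\le Ch_0^\beta$, the H\"older constants of $\eta_\omega$ are at most $C\kappa$. Also $\|\eta_\omega-\mb u\|\le C\kappa$, and $\psi$ vanishes on the corner.

The cores have total measure of order $\delta^\alpha$, and $\Delta\ge\kappa\delta$ on them. For $\alpha>0$, we have $\Delta(x)\ge\kappa(\max_lx_l/2)^{d/\alpha}$ on the bulk. Thus $\mb P_X(\Delta\le u)\le C(u/\kappa)^\alpha$, and this is trivial for $\alpha=0$. Part (a) follows.

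On the $i$-th core, the best label is $1$ or $2$ according to $\omega_i$, and any other label loses at least $\kappa\delta$. Suppose that $\omega_i\ne\omega_i'$ and $\mathrm{TV}(\bb P_\omega,\bb P_{\omega'})\le1/2$. At each point of that core, the expected losses of any classifier under $\omega$ and $\omega'$ then sum to at least $\kappa\delta/2$. Integrating over the cores, and averaging over the two constant sign vectors or over all sign vectors, proves (b). \qed

\subsection{Proof of Lemma \ref{lem:poly}}
\label{sec:pf-poly}

Put $a=1+2/m$ and $\Sigma=\{\zeta\in\bb C:|\arg\zeta|\ge a\pi/2\}\cup\{0\}$. All complex powers are principal. We use two classical facts.
\begin{itemize}
\item If $z$ is an eigenvalue of an $m\times m$ stochastic matrix, then $z-1\in\Sigma$. This is the theorem of Dmitriev and Dynkin \cite{DD}; see also \cite{KS}.
\item The Mittag-Leffler function $E_a(\zeta)=\sum_{l\ge0}\zeta^l/\Gamma(al+1)$ satisfies $|E_a(\zeta)|\le C(1+\exp(\re\zeta^{1/a}))$ on $\bb C$. For $1<a<2$, see Theorems 1.5 and 1.6 of \cite{Pod}. For $a=2$, use $E_2(\zeta)=\cosh\sqrt\zeta$.
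\end{itemize}
Let $\Omega$ be the set of points within distance $1$ of $\Sigma$. We have $\re\zeta^{1/a}\le0$ on $\Sigma$, and the derivative of $\zeta^{1/a}$ has modulus at most $1$ outside the unit disk. Hence $\re\zeta^{1/a}\le2$ on $\Omega$, and $E_a$ is bounded there. Define the entire function
\[
F(\zeta)=\Big(\Gamma(a+1)\frac{E_a(\zeta)-1}\zeta\Big)^{2m+1}=\sum_{l\ge0}F_l\zeta^l.
\]
Then $F_0=1$, $F_l\ge0$, $F(x)\le C\exp((2m+1)x^{1/a})$ for $x\ge0$, and
\begin{equation}
\label{eq:decay}
|F(\zeta)|\le C(1+|\zeta|)^{-2m-1}\qquad\text{on }\Omega.
\end{equation}
Define $S$ by $(2m+1)(4S)^{1/a}=K/4$. Then $S\asymp K^a$, and $S\ge1$ for large $K$. Let
\[
q(z)=\sum_{l=0}^KF_lS^l(z-1)^l.
\]
We have $q(1)=1$ and $\sum_r|q_r|\le F(2S)\le F(4S)\le Ce^{K/4}$. With $G=S(M-I)$,
\[
\|g\,q(M)-gF(G)\|\le\sum_{l>K}F_l(2S)^l\le2^{-K}F(4S)\le CS^{-\gamma}.
\]
It remains to show that $\|gF(G)\|\le CS^{-\gamma}$.

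Let $H(\zeta)=g(\zeta I-G)^{-1}$. For real $x\ge1$, the Neumann series gives
\[
\|H(x)\|\le\frac1S\sum_{r\ge0}\Big(1+\frac xS\Big)^{-r-1}\|gM^r\|\le\frac1S\int_0^\infty u^{-\gamma}2^{-u/S}\,du\le CS^{-\gamma}.
\]
We transfer this bound to $\partial\Omega$. Let $\chi$ be the characteristic polynomial of $G$. The entries of $\chi H$ are polynomials of degree at most $m-1$. Lagrange interpolation at $1,\ldots,m$ therefore gives
\[
\|H(\zeta)\|\le C(1+|\zeta|)^{m-1}\max_{1\le j\le m}\frac{|\chi(j)|}{|\chi(\zeta)|}\,\|H(j)\|.
\]
Every root $\lambda$ of $\chi$ lies in $\Sigma$. For $\zeta\in\partial\Omega$ we thus have $|\zeta-\lambda|\ge1$, and so $|j-\lambda|/|\zeta-\lambda|\le1+|j-\zeta|$. Consequently,
\begin{equation}
\label{eq:res}
\|H(\zeta)\|\le C(1+|\zeta|)^{2m-1}S^{-\gamma}\qquad\text{on }\partial\Omega.
\end{equation}
By Cauchy's formula,
\[
gF(G)=\frac1{2\pi\ii}\int_{\partial\Omega}F(\zeta)H(\zeta)\,d\zeta.
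\]
The contour can be closed at infinity inside $\Omega$, by \eqref{eq:decay} and because $H(\zeta)=O(1/|\zeta|)$ for fixed $G$. The boundary $\partial\Omega$ consists of two half-lines and a circular arc. By \eqref{eq:decay} and \eqref{eq:res}, the integral has norm at most $CS^{-\gamma}$. \qed

\subsection{Proof of Lemma \ref{lem:hide}}
\label{sec:pf-hide}

Put $a=1+2/m$ and, in this proof, $K=2\log n$. Then $T=4nK^{a-1}$. We first approximate the constant $1$ by a mixture of decaying exponentials. On the half-disk $\{\re w\ge0,\ |w|\le K\}$, define
\[
z(w)=1-\frac{1-w^a}T,\qquad W(w)=\exp(-2w+w^2/K).
\]
Both functions are continuous there and analytic in the interior. On the diameter, $|W|\le1$. On the semicircle $w=Ke^{\ii\theta}$, and for $t\le n$,
\[
\log|W|=K(2\cos^2\theta-2\cos\theta-1)\le-K,\qquad |z|^t\le e^{2nK^a/T}=e^{K/2}.
\]
Apply Cauchy's formula to $z^tW$ at $w=1$, where $z(1)=1$ and $W(1)\ge e^{-2}$. The semicircle contributes $O(e^{-K/2})=O(1/n)$. Thus, for $t\le n$,
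\begin{equation}
\label{eq:one}
\Big|1-\int_{-K}^Kz(\ii y)^tf(y)\,dy\Big|\le\frac Cn,\qquad f(y)\triangleq\frac{W(\ii y)}{2\pi W(1)(1-\ii y)}.
\end{equation}
Let $\nu$ be the probability density on $[-K,K]$ proportional to $(1+|y|)^{-1-a\gamma}$. Then $|f(y)|/\nu(y)\le C(1+|y|)^{a\gamma}$.

The number $1-z(\ii y)$ has real part $(1+|y|^a\sin(\pi/m))/T$, and its modulus is at most $(1+|y|^a)/T=o(1)$. It follows that $|z(\ii y)|\le\exp(-c(1+|y|)^a/T)$. Since $e^{-u}\le Cu^{-\gamma}$, for all $t\ge1$ we have
\begin{equation}
\label{eq:amp}
\frac{|f(y)|}{\nu(y)}\,|z(\ii y)|^t\le C\min\{K^{a\gamma},(T/t)^\gamma\}.
\end{equation}

We now realize these exponentials by Markov chains. The seed consists of $y\sim\nu$ and an independent row vector $\vartheta$ that lists the $m$-th roots of unity in uniformly random order. Put
\[
v=\frac{m-1}m\,(\bar\vartheta_1-\bar\vartheta_2)\,\vartheta.
\]
The entries of $v$ sum to zero. Since $\mb E\vartheta_j\bar\vartheta_l=-1/(m-1)$ for $j\ne l$, we have $\mb Ev=e_1-e_2$.

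Let $\lambda=e^{\pm2\pi\ii/m}$, with the sign of $y$. Multiplication by $\lambda$ permutes the roots of unity, so $v\Pi=\lambda v$ for some permutation matrix $\Pi$. The number $\lambda-1$ has argument $\pm a\pi/2$. Hence $\tau=|y|^a/|\lambda-1|$ satisfies $\tau(\lambda-1)=(\ii y)^a$. Define
\[
\tilde\mu=\mu+\tau\mu(I-\Pi),\qquad Q=I+\frac1T\big[\tau(\Pi-I)+\mb 1\tilde\mu-I\big].
\]
We have $\mb u\Pi=\mb u$ and $(1+\tau)|s|=o(1)$, so $\tilde\mu$ is a probability vector. Also $1+\tau\le T$, so $Q$ is stochastic. Direct substitution gives $\mu Q=\mu$ and $vQ=z(\ii y)v$. Therefore the vectors
\[
\mu^t=\mu-s\re\Big[\frac{f(y)}{\nu(y)}\,z(\ii y)^t\,v\Big]
\]
satisfy $\mu^{t+1}=\mu^tQ$. By \eqref{eq:amp} and $|s|K^{a\gamma}=o(1)$, they are probability vectors and obey the first bound of the lemma. The second bound follows from \eqref{eq:one} and the independence of $y$ and $v$. \qed

\subsection{Proof of Theorem \ref{thm:markov}}
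\label{sec:pf-thm1}

\paragraph{Upper bound.}
Let $\delta=(n(\log n)^{2/m})^{-\gamma}$. Put $M(x)=Q(x)^b$ and $g(x)=b^{-1}\sum_{t\in J_0}(\eta^t(x)-\eta(x))$. The average of $\eta^t(x)-\eta(x)$ over $J_r$ is $g(x)M(x)^r$. By \eqref{eq:env}, its norm is at most $Db^{-\gamma}(r+1)^{-\gamma}$ for all $r\ge0$. Since $\gamma<1$ and $q(1)=1$, Lemma \ref{lem:poly} gives
\[
\Big\|\sum_rq_rZ_{k,r}-Z_k\Big\|=h^{-d}\big\|\mb E[\phi_k(X)g(X)q(M(X))]\big\|\le C(bK^{1+2/m})^{-\gamma}\le C\delta.
\]
Write $\epsilon=1-\gamma/\rho_0>0$. Then $\sum_r|q_r|\le Cn^{\epsilon/4}$ and $bh^d\delta^2=n^{\epsilon-o(1)}$. By Lemma \ref{lem:noise} and Minkowski's inequality, the $L^p$ norm of $\sum_rq_r\varepsilon_{k,r}$ is at most $\delta n^{-\epsilon/4+o(1)}\le\delta$. Lemma \ref{lem:risk}, with $\xi'_k=0$, gives $\mc E(\wh f_n)\le C\delta^{1+\alpha}$.

\paragraph{Lower bound.}
Take $T$ from Lemma \ref{lem:hide}, and take $\delta=T^{-\gamma}$ in Lemma \ref{lem:family}. Partition $[0,1]^d$ into finitely many cells of $\mb P_X$-measure at most $n^{-3}$, and give the cells independent seeds. Where $\sigma(x)>0$, define $Q(x)$ and $\eta^t_\pm(x)$ by Lemma \ref{lem:hide}, with $s=\pm\sigma(x)$ and the seed of the cell containing $x$. Elsewhere, let $Q(x)=I$ and $\eta_\pm^t(x)=\bar\eta(x)$. Every realization satisfies $\|\eta^t_\pm-\eta_\pm\|\le C\kappa t^{-\gamma}$, so it belongs to $\Dmar$ for small $\kappa$.

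With probability at least $1-1/n$, the inputs fall in distinct cells. Given such inputs, and after averaging over the seeds, the labels are independent, and the law of $Y_t$ is within $C\delta/n$ of $\bar\eta(X_t)$. Both laws of the sample are therefore within total variation $1/n+C\delta$ of the law of an iid sample from $(\mb P_X,\bar\eta)$. Lemma \ref{lem:family}(b) completes the proof. \qed

\subsection{Proofs of Lemmas \ref{lem:rigid} and \ref{lem:peel}}
\label{sec:pf-lin}

For Lemma \ref{lem:rigid}, note that $M$ preserves the $(m-1)$-dimensional space of vectors with sum zero. Its eigenvalues $z_1,\ldots,z_{m-1}$ on that space have modulus at most $1$. By Newton's interpolation formula, the remainder of $z^r$ modulo $\prod_j(z-z_j)$ is
\[
\sum_{l=0}^{m-2}c_l\prod_{j=1}^l(z-z_j),
\]
where $c_l$ is the sum of the $\binom rl$ monomials of degree $r-l$ in $z_1,\ldots,z_{l+1}$. The coefficients of this remainder have absolute sum at most $\sum_{l\le m-2}2^l\binom rl\le C(r+1)^{m-2}$. By the Cayley--Hamilton theorem,
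\[
\|vM^r(N-M)\|\le C(r+1)^{m-2}\epsilon\qquad\text{for all }r\ge0.
\]
Now $N^r-M^r=\sum_{l<r}M^l(N-M)N^{r-1-l}$, and $N$ is stochastic. Hence $\|v(N^r-M^r)\|\le Cr^{m-1}\epsilon$. Summing over $r<S$ proves the lemma.

For Lemma \ref{lem:peel}, we remove the vectors in rounds. In each round, remove from the remaining vectors a basis of their span with the largest volume. If they are all zero, remove any one of them. By Cramer's rule, every vector present at the start of a round is a combination of those removed in that round, with coefficients in $[-1,1]$. Let $\ell_k$ be the round in which $v_k$ is removed. Then $v_k$ has $\ell_k$ such representations, on disjoint sets of at most $m$ indices. Their average is the required representation. \qed

\subsection{Proof of Theorem \ref{thm:add}}
\label{sec:pf-thm2}

\paragraph{Upper bound.}
Since $\rho_1,\rho_m>\gamma$, we have $1\le S\le2\delta^{-1/\gamma}/n$. The definitions of $\delta$ and $S$ then give
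\begin{equation}
\label{eq:par}
(nS)^{-\gamma}\le\delta,\qquad\frac{S^2\log n}{nh^d}\le C\delta^2,\qquad\frac{S^{2m}}n\le C\delta^{2+\alpha}.
\end{equation}
Also $b\asymp n$, so the conditions on $h$ in Lemmas \ref{lem:noise} and \ref{lem:risk} hold.

Fix $k$. Let $v_r=\sum_{k'}w_{kk'}V_{k',r+2}$ and $\epsilon_k=\max_{r\le m-1}\|\wh v_r-v_r\|$. By \eqref{eq:rec}, $v_r=v_0M^r$. Thus $M$ has value at most $2\epsilon_k$ in the linear program, and so does $N$. It follows that
\[
\|v_0M^r(N-M)\|=\|v_rN-v_{r+1}\|\le4\epsilon_k\qquad(0\le r\le m-2).
\]
The weights represent $\wh V_{k,0}$ exactly, and $\sum_{k'}|w_{kk'}|\le m$. Hence
\[
\|v_0-V_{k,2}\|=\Big\|\Big(\sum_{k'}w_{kk'}V_{k',0}-V_{k,0}\Big)M^2\Big\|\le(m+1)\epsilon_*,
\]
where $\epsilon_*=\max_{k'}\|\wh V_{k',0}-V_{k',0}\|$. Since $Z_{k,S+2}=Z_{k,2}+V_{k,2}\sum_{r<S}M^r$, we have
\begin{align*}
\wh Z_k-Z_k={}&(Z_{k,S+2}-Z_k)+\varepsilon_{k,2}+(v_0-V_{k,2})\sum_{r<S}M^r\\
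&+(\wh v_0-v_0)\sum_{r<S}N^r+v_0\sum_{r<S}(N^r-M^r).
\end{align*}
The first line has norm at most $\xi_k\triangleq C(nS)^{-\gamma}+\|\varepsilon_{k,2}\|+CS\epsilon_*$. By Lemma \ref{lem:noise} and \eqref{eq:par}, $\mb E\xi_k^p\le C\delta^p$. By Lemma \ref{lem:rigid}, the second line has norm at most $\xi'_k\triangleq CS^m\epsilon_k$.

Condition on the blocks $J_0$ and $J_1$. This fixes the weights and the integers $\ell_k$, and leaves the law of the later blocks unchanged. By Lemma \ref{lem:noise}, the conditional $L^4$ norm of $\xi'_k$ is at most $\lambda/\sqrt{\ell_k}$, where $\lambda^2=CS^{2m}/(nh^d)$. Each value of $\ell_k$ occurs at most $m$ times, so
\[
\sum_k\mb E\big[\xi'_k\,\bb I\{\xi'_k>\delta\}\big]\le m\int_0^\infty\min\Big\{\frac\lambda{\sqrt\ell},\frac{\lambda^4}{\ell^2\delta^3}\Big\}\,d\ell=\frac{3m\lambda^2}\delta.
\]
Lemma \ref{lem:risk} and \eqref{eq:par} now give $\mc E(\wh f_n)\le C\delta^{1+\alpha}+CS^{2m}/(n\delta)\le C\delta^{1+\alpha}$.

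\paragraph{Lower bound with exponent $\rho_1$.}
Take $\delta=n^{-\rho_1}$ in Lemma \ref{lem:family}, and let $T=\delta^{-1/\gamma}$. Define
\[
Q(x)=\Big(1-\frac1T\Big)I+\frac1T\mb 1\eta_\omega(x),\qquad
\eta^t_\omega=\eta_\omega-\Big(1-\frac1T\Big)^t(\eta_\omega-\bar\eta).
\]
This drift is additive, and $\|\eta^t_\omega-\eta_\omega\|\le2\kappa\delta e^{-t/T}\le C\kappa t^{-\gamma}$. Changing the sign $\omega_i$ changes $\eta^t_\omega$ by at most $4\sigma_it/T$ in norm. By \eqref{eq:kl}, neighboring sign vectors have
\[
\mathrm{KL}\le C\kappa^2n\delta^{2+d/\beta}(n/T)^2=C\kappa^2.
\]
For small $\kappa$, Lemma \ref{lem:family}(b) gives $\mc R_n(\Dadd)\ge cn^{-(1+\alpha)\rho_1}$.

\paragraph{Lower bound with exponent $\rho_m$.}
Take $\delta=n^{-\rho_m}$ and $T=\delta^{-1/\gamma}\ge n$. Let $\Pi_\pm$ be the transition matrices of two maps of the classes. Both maps send $j$ to $j-1$ for $j\ge2$. The map $\Pi_+$ fixes class $1$, while $\Pi_-$ sends it to class $2$. For $v=e_{m-1}-e_m$ we have
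\begin{align*}
&v\Pi_+^l=v\Pi_-^l=e_{m-1-l}-e_{m-l}&&(0\le l\le m-2),\\
&v\Pi_+^l=0,\qquad v\Pi_-^l=(-1)^{l-m}(e_1-e_2)&&(l\ge m-1).
\end{align*}
Put $g_\pm=\sum_{l\ge0}3^{-l-1}v\Pi_\pm^l$. Then $g_\pm(3I-\Pi_\pm)=v$ and $g_+-g_-=2\theta(e_1-e_2)$, where $\theta=3^{1-m}/8$. Let $M_\pm=(1-3/T)I+\Pi_\pm/T$, and define
\[
Q_\pm(x)=M_\pm+\frac1T\mb 1\,\eta_\pm(x)(3I-\Pi_\pm),\qquad
\eta^t_\pm=\eta_\pm-\frac\sigma\theta\,g_\pm M_\pm^t.
\]
Each column of $\Pi_\pm$ contains at most two ones, and the entries of $\eta_\pm$ lie in $[\frac4{5m},\frac6{5m}]$. Hence $Q_\pm(x)$ is stochastic. It fixes $\eta_\pm(x)$ and acts as $M_\pm$ on vectors with sum zero, so $\eta^{t+1}_\pm=\eta^t_\pm Q_\pm$. Moreover, $\|\eta^t_\pm-\eta_\pm\|\le C\kappa\delta(1-2/T)^t\le C\kappa t^{-\gamma}$. Both drifts thus belong to $\Dadd$ for small $\kappa$.

Since $g_\pm M_\pm^t=g_\pm-T^{-1}\sum_{r<t}vM_\pm^r$, the constant terms cancel in the difference of the two drifts:
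\[
\eta^t_+-\eta^t_-=\frac\sigma{\theta T}\sum_{r<t}v(M_+^r-M_-^r).
\]
Expand $M_\pm^r$ by the binomial theorem. The terms of degree at most $m-2$ in $\Pi_\pm$ cancel, so for $r\le n\le T$,
\[
\|v(M_+^r-M_-^r)\|\le2\sum_{l\ge m-1}\frac{(r/T)^l}{l!}\le C(n/T)^{m-1}.
\]
Therefore $\|\eta^t_+-\eta^t_-\|\le C\sigma\,(n/T)^m$ for $t\le n$. By \eqref{eq:kl},
\[
\mathrm{KL}\le C\kappa^2n\delta^{2+\alpha}(n/T)^{2m}=C\kappa^2.
\]
For small $\kappa$, Lemma \ref{lem:family}(b) gives $\mc R_n(\Dadd)\ge cn^{-(1+\alpha)\rho_m}$. \qed

\end{document}
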